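# The Price of Consistency in Proper PAC Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A consistent algorithm returns a concept from the target class that fits every example. Such algorithms can miss the optimal sample size of realizable PAC learning for two known reasons: they may break ties badly, and they are proper, i.e., confined to the class. We show that fitting the sample is a third, separate reason, and we determine its worst-case price. For arbitrarily large $d$, we construct a finite class of VC-dimension $d$ that a proper algorithm learns from the optimal number $O((d+\log(1/\delta))/\epsilon)$ of examples, whereas *every* consistent algorithm needs $2^{\Omega(d)}/\epsilon$ examples once $\epsilon$ is doubly exponentially small in $d$. For such $\epsilon$, a proper algorithm that may misclassify $t$ of its examples still needs $\Omega(d\,2^{\Omega(d/(t+1))}/\epsilon)$ examples. At constant confidence, this tradeoff is tight up to the hidden constants. If a finite class of VC-dimension at most $\kappa$ is properly learnable from $\kappa/\epsilon$ examples for all $\epsilon$, then it is properly learnable with at most $t$ training mistakes from $O(\kappa\,2^{O(\kappa/(t+1))}/\epsilon)$ examples. A second construction, for $d$ at least of order $\log^2(1/\epsilon)$, has an optimal proper algorithm and forces all consistent algorithms to lose the full factor $\log(1/\epsilon)$.

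**Keywords:** PAC-learning, sample size, consistent algorithm, proper learning, training error, common error region

## 1. Introduction

The oldest recipe for learning in the noise-free model of Valiant (1984) is to return a concept from the class $C$ that agrees with the sample. For accuracy $\epsilon$, confidence $1-\delta$ and VC-dimension $d$, this recipe compares with the best algorithm as follows:

- The optimal sample size is $\Theta\left(\frac1\epsilon\left(d+\log\frac1\delta\right)\right)$. The lower bound is due to Ehrenfeucht et al. (1989). Simon (2015) came within an iterated logarithm of it by a majority vote, and Hanneke (2016) reached it. Simpler optimal votes were analyzed by Larsen (2023), Aden-Ali et al. (2024) and Rawal and Zhivotovskiy (2026).
- A consistent algorithm never needs more than $O\left(\frac1\epsilon\left(d\log\frac1\epsilon+\log\frac1\delta\right)\right)$ examples (Blumer et al., 1989), and some do need that many (Auer and Ortner, 2007).

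Why do consistent algorithms fall short? On the class of Auer and Ortner, which Simon (2015) uses to contrast them with majority votes, the fault lies in the tie-breaking: the largest consistent concept is bad, but the smallest one is optimal. About the *best* consistent algorithm for a class, the following is known:

- It is optimal for intersection-closed classes (Darnstädt, 2015) and for halfspaces (Bousquet et al., 2020).
- For some classes it is suboptimal because all proper algorithms are (Bousquet et al., 2020, following Daniely and Shalev-Shwartz, 2014).
- Suppose that every unrealizable sample has an unrealizable subsample of size at most $w$ (the dual Helly number). At constant confidence, Bousquet et al. (2020) give a proper algorithm with sample size $O(dw^2\log(w)/\epsilon)$. They point out that it need not fit its sample, and they give a consistent variant with sample size $O(dw^3\log(w)/\epsilon)$. Their lower bound, $\Omega((d+\log w)/\epsilon)$ for $\epsilon\le 1/w$, treats both kinds of algorithm alike.

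These results leave open whether consistency costs anything by itself. There are reasons to expect that it does not. The labels are correct, uniform convergence holds, and an improper hypothesis can be patched on the sample at no loss.

We show that consistency can be exponentially expensive. Call a proper algorithm *$t$-consistent* if it never misclassifies more than $t$ of its examples. Among the finite classes of VC-dimension $d$ that have an optimal proper algorithm, the best $t$-consistent algorithm needs, in the worst case,

$$\frac d\epsilon\cdot 2^{\Theta\left(\frac{d}{t+1}\right)}$$

examples, up to a constant factor, at confidence $1/2$ and for sufficiently small $\epsilon$. The lower bound (Theorem 5) holds for one class and all $t$ simultaneously, and it covers randomized algorithms with unlimited computing power. On that class no rule for empirical risk minimization comes close to optimal, and an optimal proper algorithm must be prepared to contradict $\Omega(d)$ correctly labeled examples. The upper bound (Theorem 9) holds for every finite class. Its case $t=0$ can also be obtained by combining the bounds of Bousquet et al. (2020) quoted above.

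By the bound of Blumer et al. (1989), an exponential gap requires $\epsilon$ to be doubly exponentially small in $d$. For moderate $\epsilon$ the gap is at most of order $\log(1/\epsilon)$. Theorem 11 attains this gap when $d$ is at least of order $\log^2(1/\epsilon)$.

Related phenomena occur where uniform convergence fails, for instance in stochastic convex optimization (Shalev-Shwartz et al., 2010). A need for training errors in proper learning with infinitely many labels is, as we recall it, shown by Asilis et al. (2026); we do not use that work. We know of no earlier separation for binary classes.

Our analysis builds on the idea of Simon (2015) to study the *common error region* of several hypotheses, in the sharp form of Rawal and Zhivotovskiy (2026). It relates to other earlier techniques as follows:

- Bousquet et al. (2020) project a committee of hypotheses back into the class. We do so as well, but our projection is controlled by an exponential moment of the common error region. In Section 4 we use that the logarithm of this moment is convex in the underlying measure, which lets us treat training error and true error together.
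- As in Daniely and Shalev-Shwartz (2014), the hard distributions hide the target in a region of probability zero. In Section 3 the paths that survive the sample behave like a size-biased critical branching process (see Lyons et al., 1995). In Section 5 they are replaced by the missing coupons in Simon's proof of the Auer–Ortner bound.
- We add auxiliary concepts that are available whenever many paths survive, but are unlikely to be available at criticality. They come from a sparse random graph without large independent sets, in the manner of Erdős (1959).

Section 2 collects definitions and tools. Section 3 proves the exponential separation, and Section 4 the matching upper bound. Section 5 treats moderate accuracy. Section 6 lists consequences and open questions.

## 2. Definitions, Notations and Facts

We write $\log$ for the binary and $\ln$ for the natural logarithm. The symbols $O$ and $\Omega$ hide universal constants only. If $Y$ is binomial or Poisson with mean $\mu$, the bound of Chernoff (1952) gives

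$$\Pr[Y<\mu/2]\le e^{-\mu/8}. \tag{1}$$

All domains $X$ are finite, and no constant depends on $|X|$. We identify a Boolean function with the set of its positive instances. A concept class $C$ is then a family of at least two subsets of $X$. A sample for a target $f\in C$ and a distribution $P$ consists of $m$ independent instances from $P$, labeled by $f$. The error of a hypothesis $h$ is $er_{P,f}(h)=P(h\triangle f)$.

An algorithm $L$ maps samples to hypotheses. It knows $C$ and may be randomized. For $0<\delta\le1/2$, its *estimation error* $\epsilon_L(m,\delta)$ is the least $\epsilon\ge0$ such that, for all $f$ and $P$, its output on $m$ examples has error at most $\epsilon$ with probability at least $1-\delta$. Its *sample complexity* $m_L(\epsilon,\delta)$ is the least $m_1$ such that $\epsilon_L(m,\delta)\le\epsilon$ for all $m\ge m_1$. It follows from these definitions that

$$\epsilon_L(m,\tfrac12)\ge \frac Km\ \text{ for all } m\ge m_0\quad\Longrightarrow\quad m_L(\epsilon,\tfrac12)\ge \frac K\epsilon\ \text{ for all }\epsilon<\frac K{m_0}. \tag{2}$$

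$L$ is *proper* if its output always belongs to $C$. Let $V_t(S)$ be the set of concepts that misclassify at most $t$ examples of $S$, counted with multiplicity. $L$ is *$t$-consistent* if $L(S)\in V_t(S)$ whenever $S$ is labeled by a concept. It is *consistent* if it is $0$-consistent.

We use three known results.

**Theorem 1 (Blumer et al., 1987)** *Let $H$ be a finite family of hypotheses that is fixed before a sample of size $m$ is drawn. It need not contain the target. With probability at least $1-\delta$, every member of $H$ that agrees with the sample has error at most $\frac1m\ln(|H|/\delta)$.*

**Theorem 2 (Darnstädt, 2015)** *For an intersection-closed class of VC-dimension $d$, the algorithm that returns the smallest consistent concept has estimation error $O\left(\frac1m\left(d+\log\frac1\delta\right)\right)$.*

Let $P$ be a distribution on a finite set $Z$, and let $\mathcal E$ be a family of subsets of $Z$. A *selector* is a map $\psi$ that assigns to each sequence $T$ of points from the support of $P$ a set $\psi(T)\in\mathcal E$ containing no point of $T$.

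**Theorem 3 (Rawal and Zhivotovskiy, 2026, Proposition 2.2)** *Let $\mathcal E$ have VC-dimension at most $d$, where $d\ge1$, and let $\psi$ be a selector on sequences of length $n$. For independent $T,T'\sim P^n$ and every integer $q\ge1$,*

$$\mathbb E\left[P(\psi(T)\cap\psi(T'))^q\right]\le\left(62400\,\frac{d+q}{n}\right)^q .$$

We need a version for two random subsamples of one sample. For $S=(z_1,\dots,z_m)$, let $\nu_S(E)$ be the number of indices $i$ with $z_i\in E$, and let $S_I$ be the subsequence with indices in $I$. Throughout the paper, $c=10^{-7}$.

**Lemma 4** *Let $\mathcal E$ and $d$ be as in Theorem 3, let $\psi$ be a selector, and let $0<\eta\le1/2$. Let $I,I'\subseteq\{1,\dots,m\}$ be independent random sets, each of which omits every index independently with probability $\eta$. Put $E=\psi(S_I)$ and $E'=\psi(S_{I'})$.*

*(a) For every fixed sequence $S$ from the support of $P$, we have $\mathbb E\exp\big(c\ln(1/\eta)\,\nu_S(E\cap E')\big)\le e^{2d}$.*

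*(b) For $S\sim P^m$ independent of $I,I'$, we have $\mathbb E\exp\big(c\,\eta m\,P(E\cap E')\big)\le e^{2d}$.*

**Proof** Theorem 3 remains true for two different selectors $\psi,\psi'$. Indeed, the $q$-th moment equals

$$\int \Pr[x_1,\dots,x_q\in\psi(T)]\cdot\Pr[x_1,\dots,x_q\in\psi'(T')]\;dP^q(x),$$

and the Cauchy–Schwarz inequality reduces this to the case of equal selectors. Since $(d+q)^q/q!\le e^{d+q}$, we obtain for every real $n>0$ and independent samples $T,T'$ of length $\lceil n\rceil$ that

$$\mathbb E\exp\big(4cn\,P(\psi(T)\cap\psi'(T'))\big)\le e^d\sum_{q\ge0}(4c\cdot62400\,e)^q\le1.1\,e^d. \tag{3}$$

For (b), set $n=\eta m/4$. The sizes of $I\setminus I'$ and $I'\setminus I$ are binomial with mean at least $2n$. By (1), both are at least $n$ except with probability $2e^{-n/4}$. The integrand is at most $e^{4cn}$, so the exceptional event contributes at most $2$. Outside it, fix $I$ and $I'$, choose $\lceil n\rceil$ indices in each of the two differences, and fix all other examples. Then $E$ and $E'$ are values of selectors on two independent samples, and (3) applies. The total is at most $1.1e^d+2\le e^{2d}$.

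For (a), set $n=m\ln(1/\eta)/2$. Generate $I$ as the set of values in a Poisson number, with mean $2n$, of uniform draws from $\{1,\dots,m\}$. Generate $I'$ likewise. Both numbers are at least $n$ except with probability $2e^{-n/4}$, and the exception again contributes at most $2$. Otherwise, fix these numbers and all but the first $\lceil n\rceil$ draws in each sequence. Now apply (3) to the uniform distribution on the indices and to the sets $\{i:z_i\in F\}$, $F\in\mathcal E$, which form a family of VC-dimension at most $d$. ■

## 3. Exponential Suboptimality of All Consistent Algorithms

Fix integers $k\ge64$ and $1\le R\le\log k$. The domain $X$ is the set of nodes of the complete binary tree of depth $k$. For a node $u$, let $[u]$ be the set consisting of $u$ and its ancestors. We call $[u]$ a *branch* if $u$ has depth $k$. A *subtree* is a nonempty set of nodes that is closed under taking ancestors. A *fork* of a subtree is a node both of whose children belong to it. A subtree with $j$ forks has $j+1$ leaves, and adding a set $[u]$ creates at most one new fork.

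Set $\lambda_j=k^{1-j/R}$ for $j\ge0$. A node $u$ of a subtree $D$ is *anchored in $D$* if

$$|[u]\setminus F|\le\lambda_j\qquad\text{for every $j$ and every subtree $F\subseteq D$ with $j$ forks.}$$

Informally, the more forks of $D$ one has discovered, the closer one is to $u$. Note that $u$ stays anchored in every smaller subtree that contains it.

Let $\Gamma$ be the graph provided by Lemma 6 below. Its edges join distinct nodes of equal depth. A *certificate* is a pair $(u,v)$ such that either $\{u,v\}$ is an edge of $\Gamma$, or $u=v$ has depth $k$. We define

$$C_{k,R}=\{D:\ D\text{ is a subtree with at most $R$ forks in which both nodes of some certificate are anchored}\}.$$

Every branch is a concept. The choice $k=2^R$ yields our main result.

**Theorem 5** *For every integer $R\ge6$, there is a finite class of VC-dimension $d$, where $\lfloor R/2\rfloor\le d\le R+1$, with the following properties.*

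1. *Some deterministic proper algorithm has sample complexity $O\left(\frac1\epsilon\left(d+\log\frac1\delta\right)\right)$ for all $\epsilon$ and $\delta$.*
2. *Let $\epsilon\le2^{-2^R-3}$. Every consistent algorithm $L$ satisfies $m_L(\epsilon,1/2)\ge 2^R/(160\,\epsilon)$. For every $t\ge0$, every $t$-consistent algorithm $L$ satisfies*

$$m_L(\epsilon,1/2)=\Omega\left(\frac R\epsilon\cdot2^{R/(2t+2)}\right).$$

Two lemmas prepare the proof. The first supplies a graph whose edges occur in every large set of nodes of equal depth, but will rarely survive the hard sample. Let $j_0=\lceil\log(1000k)\rceil$ and $a=2^{j_0}$, so that $1000k\le a<2000k$. Call a node *deep* if its depth exceeds $j_0$. For a branch $f$, let $s_f(u,v)$ be the number of deep nodes in $([u]\cup[v])\setminus f$.

**Lemma 6** *There are a graph $\Gamma$ and an integer $W$ with $2<W=O(k^5)$ such that*

*(i) any $W$ nodes of equal depth contain an edge, and*

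*(ii) for a uniformly random branch $f$, we have $\ \mathbb E_f\sum_{\{u,v\}\in\Gamma}2^{-s_f(u,v)}\le\frac1{10k}$.*

**Proof** Join each pair of distinct nodes of equal depth independently with probability $p=1/(80k^2a^2)$, and set $W=4k/p+1$. The probability that (i) fails is at most

$$k\,2^{kW}e^{-pW(W-1)/2}=k\,(2/e^2)^{kW}<1/2 .$$

Next, let $F$ be a subtree with at most $2k$ deep nodes. Give each node $v$ the weight $2^{-i}$, where $i$ is the number of deep nodes in $[v]\setminus F$. We claim that the nodes of any fixed depth have total weight at most $2a$. Those $v$ for which $[v]$ contains no deep node of $F$ weigh at most $a$ in total. Group the others according to the last node of $[v]$ that lies in $F$. There are at most $2k\le a$ groups, and each weighs at most $1$. This proves the claim.

Apply the claim with $F=f\cup[u]$ to the sum over $v$, and then with $F=f$ to the sum over $u$. For every branch $f$ and every depth, this gives $\sum_{u,v}2^{-s_f(u,v)}\le4a^2$. The left-hand side of (ii) therefore has expectation at most $4a^2kp=1/(20k)$. By Markov's inequality, (ii) holds with probability at least $1/2$. Hence some graph has both properties. ■

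The second lemma takes over the role of a majority vote. A certificate $(u,v)$ *completes* a subtree $B$ if $B\cup[u]\cup[v]$ has at most $R$ forks and both $u$ and $v$ are anchored in it. In that case $B\cup[u]\cup[v]$ is a concept. Set

$$N=(R+1)(k+1)^2\,W^{2k^{2/R}+1},\qquad\text{so that}\qquad \ln N=O(k^{2/R}\log k).$$

**Lemma 7** *Let $(U,V)$ be a random certificate that always completes the subtree $B$. Call a node $x$ popular if $\Pr[x\in[U]\cup[V]]\ge1/(2N)$. Then $B$ is completed by a certificate whose nodes are both popular.*

**Proof** Suppose not, and let $q\le R$ be the number of forks of $B$.

*Claim: No edge $\{u,v\}$ with two popular nodes satisfies $|[u]\setminus[v]|\le\lambda_{q+2}$.*

We show that such an edge would complete $B$. Since $u\neq v$, we have $\lambda_{q+2}\ge1$, and hence $q+2\le R$. Thus $D=B\cup[u]\cup[v]$ has at most $q+2\le R$ forks. Because $u$ is popular, some certificate that completes $B$ has a node $u_1$ with $u\in[u_1]$. Let $D_1$ be the concept that results from this certificate. Then $D_1\supseteq B\cup[u]$, and $u_1$ is anchored in $D_1$. Consider a subtree $F\subseteq D$ with $j$ forks, so that $j\le q+2$.

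- If $F\subseteq D_1$, then $|[u]\setminus F|\le|[u_1]\setminus F|\le\lambda_j$.
- Otherwise, $F$ contains a node of $[v]\setminus[u]$ and therefore all of $[u]\cap[v]$. Then $|[u]\setminus F|\le\lambda_{q+2}\le\lambda_j$.

So $u$ is anchored in $D$. By symmetry $v$ is anchored too, and the claim follows.

We now count the popular nodes. Let $b=\max\{1,\lfloor\lambda_{q+2}\rfloor\}$, and note that $b\ge\lambda_{q+2}/2$. For $i\le b$, every node has fewer than $W$ popular descendants exactly $i$ levels below it. For $i\le 1$ this is trivial, and otherwise it follows from the claim and Lemma 6(i). Ancestors of popular nodes are popular. Hence, for $i\le\lambda_q$, the number of popular descendants exactly $i$ levels below a given node is at most

$$W^{\lceil i/b\rceil}\le W^{2k^{2/R}+1}.$$

The anchoring condition with $F=B$ shows that every popular node lies at most $\lambda_q$ levels below a node of $B$. Since $|B|\le(R+1)(k+1)$, there are at most $N$ popular nodes.

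Consequently, at most $2N$ unpopular nodes have a popular parent. Each of them lies in $[U]\cup[V]$ with probability less than $1/(2N)$. With positive probability, $[U]\cup[V]$ avoids them all. As the root is popular, $U$ and $V$ are then popular, which is a contradiction. ■

We prove Theorem 5 in the following more general form, in which the dimension can be chosen independently of $k$.

**Theorem 8** *Let $k\ge64$ and $1\le R\le\log k$. The class $C_{k,R}$ has the following properties.*

*(a) Its VC-dimension lies between $\lfloor R/2\rfloor$ and $R+1$.*

*(b) Some deterministic proper algorithm $L$ satisfies, for all $m$ and $\delta$,*

$$\epsilon_L(m,\delta)=O\left(\frac1m\left(k^{2/R}\log k+\log\frac1\delta\right)\right).$$

*(c) Let $t\ge0$ and $\tau=\min\{t+1,\frac14\ln k\}$. Every $t$-consistent algorithm $L$ satisfies, for all $m\ge2^{k+1}$,*

$$\epsilon_L(m,1/2)\ge\frac{\tau\,k^{1/\tau}}{160\,m}.$$

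**Proof of (a)** No node of a shattered set is an ancestor of another, and the whole set lies in one concept. A concept has at most $R+1$ leaves, which gives the upper bound.

For the lower bound, let $r=\lfloor R/2\rfloor$. Take a branch $[u]$ and add any subset of the siblings of its last $r$ nodes. A subtree of the result with $j\ge1$ forks misses at most $r$ nodes of $[u]$. Since $j\le R/2$, we have $r\le\sqrt k\le\lambda_j$. So $u$ is anchored, and the $r$ siblings are shattered.

**Proof of (b)** We may assume $m\ge2$. The algorithm splits its sample into two parts $S_1,S_2$ of almost equal size and proceeds as follows.

1. Let $B$ be the smallest subtree that contains the positive examples of $S_1$.
2. For each subsequence $T$ of $S_2$, let $(U_T,V_T)$ be the first certificate, in a fixed order, that completes $B$ and for which $[U_T]\cup[V_T]$ contains no negative example of $T$.
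3. Apply Lemma 7 to $(U_T,V_T)$, where $T$ keeps each example of $S_2$ independently with probability $1/2$. For the resulting certificate $(u,v)$, return $h=B\cup[u]\cup[v]$.

Let $f$ be the target. Since $B\subseteq f$, the certificate that witnesses $f\in C_{k,R}$ is always eligible in Step 2. The probabilities in Step 3 can be computed by enumeration. So the algorithm is well defined, deterministic and proper. Moreover,

$$er_{P,f}(h)\le P(f\setminus B)+P([u]\setminus f)+P([v]\setminus f). \tag{4}$$

The subtrees with at most $R$ forks form an intersection-closed class of VC-dimension at most $R+1$. By Theorem 2, the first term of (4) is $O((R+\log(1/\delta))/m)$ with probability at least $1-\delta/2$.

Now fix $S_1$. The map $\psi(T)=([U_T]\cup[V_T])\setminus f$ is a selector for a family of VC-dimension at most $2$. By Lemma 4(b) with $\eta=1/2$ and Markov's inequality, with probability at least $1-\delta/2$ the part $S_2$ satisfies

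$$\mathbb E_{T,T'}\exp\left(\tfrac c2\,|S_2|\,P(\psi(T)\cap\psi(T'))\right)\le\frac{2e^4}\delta ,$$

where $T,T'$ are independent random subsequences as in Step 3. If $x$ is popular, the common error region $\psi(T)\cap\psi(T')$ contains $[x]\setminus f$ with probability at least $1/(4N^2)$. Therefore every popular $x$ satisfies

$$P([x]\setminus f)\le\frac{2}{c\,|S_2|}\ln\frac{8e^4N^2}{\delta}.$$

This bounds the other two terms of (4), and (b) follows.

**Proof of (c)** Let $\beta=(\ln2)/m$ and $k'=k-j_0$. The target is a uniformly random branch $f$. The distribution $P_f$ gives mass $\beta$ to each deep node outside $f$ and the remaining mass to the root. This is possible because $2^{k+1}\beta<1$. The root is always labeled $1$, and all other examples are labeled $0$. Any $i$ given deep nodes outside $f$ are all absent from the sample $S$ with probability

$$(1-i\beta)^m\le2^{-i}. \tag{5}$$

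Set $\theta=e^4k^{-1/\tau}$ and $J=\lfloor\tau/\theta\rfloor$. From $1\le\tau\le\frac14\ln k$ we get $\theta\le1$ and $\tau k^{1/\tau}\le k$. Hence $1\le J\le k/50\le k'$, and

$$\beta J\ge\frac{\beta\tau}{2\theta}\ge\frac{\tau k^{1/\tau}}{160\,m}. \tag{6}$$

Let $x_f$ denote the node of $f$ at depth $j_0$.

*Claim 1: Any guess $\hat x$ computed from $S$ and independent random bits equals $x_f$ with probability at most $0.3$.*

Say that a branch *survives* if it contains no negative example of $S$. Let $Y$ be the number of surviving branches, and let $Y_x$ be the number of those that pass through $x$. Let $P_0$ be obtained from $P_f$ by also giving mass $\beta$ to the $k'$ deep nodes of $f$ and then normalizing. It does not depend on $f$.

If $f$ survives, then $P_f^m(S)=(1+k'\beta)^mP_0^m(S)\le2^{k'}P_0^m(S)$. Otherwise $P_f^m(S)=0$. This has two consequences. First, given $S$, the target is uniform among the surviving branches. Second, the overall probability of $S$ is at most $2^{-k}\,Y\,2^{k'}P_0^m(S)=(Y/a)P_0^m(S)$, so that

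$$\Pr[Y\le a/10]\le0.1 .$$

For $1\le i\le k'$, exactly $2^{i-1}$ branches through $x_f$ have $i$ nodes outside $f$. By (5), $\mathbb E[Y_{x_f}]\le1+k'/2\le k$, and hence $\Pr[Y_{x_f}\ge10k]\le0.1$. Outside these two events, $Y_{x_f}/Y\le100k/a\le0.1$. Finally, $\Pr[x_f=x\mid S]=Y_x/Y$ for every $x$ of depth $j_0$. So the event that $\hat x=x_f$ and $Y_{\hat x}/Y\le0.1$ has probability at most $0.1$. This proves Claim 1.

*Claim 2: With probability at least $0.9$, every edge $\{u,v\}$ of depth less than $j_0+J$ has more than $t$ negative examples in $[u]\cup[v]$.*

Fix $f$ and such an edge, and put $s=s_f(u,v)\le2J$. By (5), the probability that at most $t$ of these $s$ nodes occur in $S$ is at most

$$\sum_{i\le t}\binom si2^{-(s-i)}\le2^{-s}\,\theta^{-t}(1+2\theta)^s\le2^{-s}\,\theta^{-\tau}e^{4\tau}=2^{-s}k .$$

The second inequality uses $\theta J\le\tau$ and the fact that either $t<\tau$ or $\theta=1$. Sum over the edges and average over $f$. Claim 2 then follows from Lemma 6(ii).

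Now let $h=L(S)$. If $h$ contains a node of depth $j_0+J$, let $y$ be the first such node and let $\hat x$ be its ancestor at depth $j_0$. Otherwise let $\hat x$ be a fixed node of depth $j_0$. With probability at least $0.6$, we have $\hat x\ne x_f$ and the event of Claim 2 occurs.

Assume both. Being a concept, $h$ contains a certificate. Since $h$ makes at most $t$ training mistakes, this certificate has depth at least $j_0+J$, so $y$ exists. Since $\hat x\neq x_f$, the $J$ deep nodes of $[y]$ lie outside $f$. Thus $er_{P_f,f}(h)\ge\beta J$.

By averaging, there is a fixed target for which the error is at least $\beta J$ with probability at least $0.6$. Together with (6), this proves (c). ■

To obtain Theorem 5, set $k=2^R$. Then $k^{2/R}\log k=4R=O(d)$, which gives its first part. For the second part, apply (2) with $m_0=2^{k+1}$ and $K=\tau k^{1/\tau}/160>1/4$. If $t=0$, then $K=2^R/160$. In general, put $z=(\ln k)/\tau$. Then

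$$\tau k^{1/\tau}=\frac{e^z}{z}\,\ln k\ \ge\ e^{z/2}\ln k\ \ge\ 2^{R/(2t+2)}\,R\ln2 .$$

## 4. Trading Examples for Training Mistakes

This section shows that no finite class behaves essentially worse than that of Theorem 5.

**Theorem 9** *Let $C$ be a class of VC-dimension $d$ over a finite domain, and let $\kappa\ge d$. Suppose that some proper algorithm $L$ satisfies $\epsilon_L(m,1/2)\le\kappa/m$ for all $m\ge1$. Then, for every $t\ge0$, there is a randomized $t$-consistent algorithm $L^{(t)}$ whose expected error is*

$$O\left(\frac\kappa m\cdot2^{O(\kappa/(t+1))}\right)$$

*for all $m$, $f$ and $P$. By Markov's inequality, it follows that $m_{L^{(t)}}(\epsilon,1/2)=O\left(\frac\kappa\epsilon\cdot2^{O(\kappa/(t+1))}\right)$.*

In particular, a budget of $\kappa$ training mistakes costs only a constant factor.

We work with measures on the set $Z=X\times\{0,1\}$ of labeled examples. They need not have total mass $1$, and their labels need not agree with any concept. The error region of $h\in C$ is $E_h=\{(x,y)\in Z:h(x)\ne y\}$. These regions form a family of VC-dimension $d$. For a distribution $\rho$ on $C$ and a measure $Q$ on $Z$, define

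$$\Phi_\rho(Q)=\ln\sum_{g,g'\in C}\rho(g)\rho(g')\,e^{2Q(E_g\cap E_{g'})}.$$

The function $\Phi_\rho$ is nonnegative, continuous and convex in $Q$, and $\Phi_\rho(0)=0$.

Fix a deterministic consistent algorithm $L_0$, and set

$$\eta=\exp\left(-1-\frac{84\,\kappa}{c\,(t+1)}\right).$$

On a sample $S$ of size $m$, the algorithm $L^{(t)}$ does the following.

1. Let $\rho_S$ be the distribution of $L_0(S_I)$, where $I$ omits each index independently with probability $\eta$.
2. Let $\mathcal Q$ be the set of measures on $Z$ of total mass $c\eta m/2$. Find a distribution $\sigma$ on $V_t(S)$ that minimizes
$$\max_{Q\in\mathcal Q}\Big(\mathbb E_{h\sim\sigma}[Q(E_h)]-41\,\Phi_{\rho_S}(Q)\Big). \tag{7}$$
3. Return a concept drawn from $\sigma$.

The given algorithm $L$ is never called. Its existence enters through the next lemma, which says that a committee with small common error regions guarantees a single good concept. The proof is a truncated second moment argument, of the kind used for the spread lemma by Mossel et al. (2022).

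**Lemma 10** *Under the assumptions of Theorem 9, all $\rho$ and $Q$ satisfy*

$$\min_{h\in C}Q(E_h)\le19\kappa+\Phi_\rho(Q).$$

**Proof** Let $\Delta$ denote the minimum. We may assume $Q\ne0$. Let $T$ be a Poisson sample with intensity $Q$, i.e., a Poisson number, with mean $Q(Z)$, of independent draws from $Q/Q(Z)$. Let $h=L(T)$ if $T$ is nonempty and agrees with some concept. Otherwise let $h$ be a fixed concept. For $g\in C$, let $A_g$ be the event that $T$ avoids $E_g$ and $Q(E_h\setminus E_g)\le8\kappa$. We first show that

$$\Pr[A_g]\ge\tfrac14\,e^{-Q(E_g)}. \tag{8}$$

The sample avoids $E_g$ with probability $e^{-Q(E_g)}$. Conditioned on this, it is a Poisson sample whose intensity is the restriction of $Q$ to $Z\setminus E_g$. Let $\mu=Q(Z\setminus E_g)$. If $\mu\le8\kappa$, the second condition in $A_g$ always holds.

If $\mu>8\kappa$, then $|T|\ge\mu/2$ with probability at least $1/2$, by (1). Given its length, $T$ is an ordinary sample for the target $g$, and the error of $h$ is $Q(E_h\setminus E_g)/\mu$. With probability at least $1/2$, this error is at most $\kappa/|T|\le2\kappa/\mu$. This proves (8).

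Consider the random variable

$$Y=\sum_{g\in C}\rho(g)\,e^{Q(E_g)}\,\mathbf 1[A_g].$$

By (8), $\mathbb E[Y^2]\ge(\mathbb E Y)^2\ge1/16$. If $A_g$ and $A_{g'}$ can occur together, then

$$Q(E_g\cap E_{g'})\ge Q(E_h)-16\kappa\ge\Delta-16\kappa .$$

In any case, $\Pr[A_g\cap A_{g'}]\le e^{-Q(E_g\cup E_{g'})}$. Therefore

$$\mathbb E[Y^2]\le\sum_{g,g':\,Q(E_g\cap E_{g'})\ge\Delta-16\kappa}\rho(g)\rho(g')\,e^{Q(E_g\cap E_{g'})}\le e^{\Phi_\rho(Q)-\Delta+16\kappa}.$$

Comparing the two bounds gives $\Delta\le16\kappa+\ln16+\Phi_\rho(Q)$. Since $\kappa\ge1$, the lemma follows. ■

**Proof of Theorem 9** The algorithm is $t$-consistent by construction. Fix a sample $S$, and write $\Phi$ for $\Phi_{\rho_S}$. The committee $\rho_S$ can err only on the few examples that were omitted, and this lets us put a large weight on each example. Define

$$Q_0=\frac c2\ln\left(\frac1\eta\right)\nu_S\ \ge\ \frac{42\,\kappa}{t+1}\,\nu_S .$$

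By Lemma 4(a), applied to the selector $T\mapsto E_{L_0(T)}$, we have $\Phi(Q_0)\le2d\le2\kappa$.

Let $Q\in\mathcal Q$ be arbitrary, and put $\alpha=\kappa/(\kappa+\Phi(Q))$. By convexity, $\Phi(\alpha Q)\le\alpha\Phi(Q)\le\kappa$, and hence $\Phi\left(\frac12(Q_0+\alpha Q)\right)\le\frac32\kappa$. Lemma 10 provides a concept $h$ with

$$Q_0(E_h)+\alpha\,Q(E_h)\le41\kappa .$$

The bound on the first summand shows that $\nu_S(E_h)<t+1$, so $h\in V_t(S)$. The bound on the second shows that $Q(E_h)\le41(\kappa+\Phi(Q))$. We have proved that

$$\max_{Q\in\mathcal Q}\ \min_{h\in V_t(S)}\big(Q(E_h)-41\,\Phi(Q)\big)\le41\kappa .$$

The expression inside (7) is continuous, affine in $\sigma$ and concave in $Q$. Both variables range over compact convex sets. By the minimax theorem (Sion, 1958), the value of (7) at the chosen $\sigma$ is at most $41\kappa$.

Now let $Q^*\in\mathcal Q$ be $c\eta m/2$ times the true distribution of a labeled example. For every $S$,

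$$\frac{c\eta m}2\ \mathbb E_{h\sim\sigma}[er_{P,f}(h)]\le41\big(\kappa+\Phi_{\rho_S}(Q^*)\big).$$

Jensen's inequality and Lemma 4(b) give $\mathbb E_S[\Phi_{\rho_S}(Q^*)]\le2d\le2\kappa$. The expected error is therefore at most $246\kappa/(c\eta m)$, which is the asserted bound. ■

## 5. Losing the Full Logarithm at Moderate Accuracy

Auer and Ortner (2007) showed that *some* consistent algorithm loses the factor $\log(1/\epsilon)$ on a class that has an optimal proper algorithm. For sufficiently large dimension, we can replace "some" by "every".

**Theorem 11** *Let $s\ge k\ge8$ be integers, and let $d=sk$. There is a finite class of VC-dimension $d$ with the following properties.*

1. *Some deterministic proper algorithm has sample complexity $O\left(\frac1\epsilon\left(d+\log\frac1\delta\right)\right)$ for all $\epsilon$ and $\delta$.*
2. *Every consistent algorithm $L$ satisfies $m_L(\epsilon,1/2)\ge dk/(6\epsilon)$ for all $\epsilon\le2^{-k-3}$. For $\epsilon=2^{-k-3}$, this is $\Omega\left(\frac d\epsilon\log\frac1\epsilon\right)$.*

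**Proof** The domain consists of $d$ disjoint blocks with $M=2^k$ points each, and one further point $x_0$. The blocks are divided into $k$ groups of $s$ blocks. A *group transversal* contains one point from each block of one group and no other points. A *full transversal* contains one point from each of the $d$ blocks. A *box* is obtained by choosing a subset of each block of one group; its members are the group transversals inside these subsets.

Let $G$ contain each group transversal independently with probability $2^{-6s}$. There are at most $k2^{sM}\le k2^{4^s}$ boxes. A box with at least $2^{9s}$ members misses $G$ with probability at most $e^{-8^s}$. By the union bound and Markov's inequality, we can fix $G$ so that

$$|G|\le2k\,2^{-6s}M^s,\quad\text{and $G$ meets every box with at least $2^{9s}$ members.} \tag{9}$$

A concept is a set that avoids $x_0$, has at most one point in each block, and is a full transversal or contains a member of $G$. No concept has more than $d$ points, and every full transversal is shattered. So the VC-dimension is $d$.

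*The proper algorithm.* Split the sample into parts $S_1,S_2$ of almost equal size, and let $B$ be the set of positive examples in $S_1$. If $B$ meets block $i$, let $Y_i$ consist of that one point. Otherwise, let $Y_i$ consist of the points of block $i$ that do not occur in $S_1$. Note that the target $f$ is contained in $\bigcup_iY_i$.

If some $g\in G$ lies in $\bigcup_iY_i$, return $B\cup g$. This is a concept that agrees with $S_1$. It belongs to the fixed family $\{B'\cup g':B'\subseteq f,\ g'\in G\}$, which has at most $k4^d$ members.

Otherwise, $f$ contains no member of $G$ and must be a full transversal. By (9), fewer than $2^{9d}$ full transversals lie in $\bigcup_iY_i$. Return one of them that agrees with $S_2$.

Part 1 follows from two applications of Theorem 1, the second one conditionally on $S_1$.

*The lower bound.* Let $m\ge dkM$ and $\beta=\ln(M/16)/m$. The target $f$ is a uniformly random full transversal. Each block point outside $f$ has mass $\beta$, and $x_0$ has the remaining mass. All examples are negative. Any $i$ given block points outside $f$ are all absent from the sample with probability at most $(16/M)^i$. Averaging over $f$, a fixed $g\in G$ avoids the sample with probability at most $(17/M)^s$. By (9), some member of $G$ does so with probability at most $2k(17/64)^s\le1/8$. Outside this event, a consistent algorithm must return a full transversal.

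Fix a block, and condition on the points of $f$ in the other blocks. Let $P_y$ be the distribution that results when $f$ has the point $y$ in this block. Let $P_0$ arise from $P_y$ by giving mass $\beta$ to $y$ and normalizing. Then $P_0$ does not depend on $y$, and

$$P_y^m\le(1+\beta)^mP_0^m\le\frac M{16}\,P_0^m .$$

Extend $L$ so that it returns a concept on every sample. Under $P_0^m$, the probabilities that its output contains $y$ sum to at most $1$ over the block. So the output contains the true point of the block with probability at most $1/16$. By Markov's inequality, it shares $d/2$ or more points with $f$ with probability at most $1/8$.

Thus, with probability at least $3/4$, the error is at least $\beta d/2\ge dk/(6m)$. By averaging, the same holds for some fixed target. Part 2 now follows from (2). ■

## 6. Final Remarks

For finite classes and constant confidence, Theorems 5 and 9 determine the worst-case cost of a limit on training mistakes, up to a constant factor and the constant in the exponent. We add two consequences and a comment on running time.

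**Fixed dimension.** The separation does not require the VC-dimension to grow. Given $\gamma>0$, fix an integer $R>2/\gamma$. For large $m$, apply Theorem 8 with $k=\lfloor\log m\rfloor-1$. The resulting class depends on $m$ and has VC-dimension at most $R+1$. With $m$ examples and confidence $1/2$, a proper algorithm achieves error $O((\log m)^\gamma/m)$ on it, while every consistent algorithm has error $\Omega((\log m)/m)$.

**The dual Helly number.** The lower bound of Bousquet et al. (2020) and the first part of Theorem 5 imply that our class has dual Helly number $w=2^{O(d)}$. By the second part, the best consistent algorithm therefore obeys no general bound of the form $\mathrm{poly}(d,\log w)/\epsilon$. So the polynomial dependence on $w$ in their consistent algorithm cannot be made polylogarithmic.

**Efficiency issues.** Our lower bounds hold regardless of running time. Our upper bounds concern the sample size only. As described, the algorithms of Sections 3 and 4 enumerate all subsamples, and the latter also optimizes over all measures on the domain.

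Several questions remain:

- Does Theorem 9 extend to arbitrary infinite classes, and to confidence $1-\delta$ with the leading factor $\kappa$ replaced by $\kappa+\log(1/\delta)$?
- For fixed VC-dimension, is the price of consistency polynomial in $\kappa$? By Theorem 8, the degree would have to grow at least linearly with the dimension.
- Does consistency have an unbounded price on a familiar geometric or Boolean class?

## References

Ishaq Aden-Ali, Mikael Møller Høgsgaard, Kasper Green Larsen, and Nikita Zhivotovskiy. Majority-of-three: The simplest optimal learner? In *Conference on Learning Theory*, 2024.

Julian Asilis et al. Algorithmic principles for multiclass learning are hard to come by: Limits of regularization and proper learning. Preprint, 2026. Cited from memory.

Peter Auer and Ronald Ortner. A new PAC bound for intersection-closed concept classes. *Machine Learning*, 66(2–3):151–163, 2007.

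Anselm Blumer, Andrzej Ehrenfeucht, David Haussler, and Manfred K. Warmuth. Occam's razor. *Information Processing Letters*, 24:377–380, 1987.

Anselm Blumer, Andrzej Ehrenfeucht, David Haussler, and Manfred K. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM*, 36(4):929–965, 1989.

Olivier Bousquet, Steve Hanneke, Shay Moran, and Nikita Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In *Conference on Learning Theory*, pages 582–609, 2020.

Herman Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23:493–507, 1952.

Amit Daniely and Shai Shalev-Shwartz. Optimal learners for multiclass problems. In *Conference on Learning Theory*, 2014.

Malte Darnstädt. The optimal PAC bound for intersection-closed concept classes. *Information Processing Letters*, 115(4):458–461, 2015.

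Andrzej Ehrenfeucht, David Haussler, Michael Kearns, and Leslie Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 82(3):247–261, 1989.

Paul Erdős. Graph theory and probability. *Canadian Journal of Mathematics*, 11:34–38, 1959.

Steve Hanneke. The optimal sample complexity of PAC learning. *Journal of Machine Learning Research*, 17(1):1319–1333, 2016.

Kasper Green Larsen. Bagging is an optimal PAC learner. In *Conference on Learning Theory*, pages 450–468, 2023.

Russell Lyons, Robin Pemantle, and Yuval Peres. Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. *Annals of Probability*, 23(3):1125–1138, 1995.

Elchanan Mossel, Jonathan Niles-Weed, Nike Sun, and Ilias Zadik. A second moment proof of the spread lemma. Preprint, 2022.

Divit Rawal and Nikita Zhivotovskiy. Majority-of-three is optimal. arXiv:2606.13614, 2026.

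Shai Shalev-Shwartz, Ohad Shamir, Nathan Srebro, and Karthik Sridharan. Learnability, stability and uniform convergence. *Journal of Machine Learning Research*, 11:2635–2670, 2010.

Hans Ulrich Simon. An almost optimal PAC algorithm. In *Conference on Learning Theory*, pages 1552–1563, 2015.

Maurice Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8(1):171–176, 1958.

Leslie G. Valiant. A theory of the learnable. *Communications of the ACM*, 27(11):1134–1142, 1984.
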